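\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Switching Rates for Flow Approximation\\ by Narrow Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how closely a narrow neural ordinary differential equation (NODE) $\dot x=A(t)\Sigma(W(t)x+b(t))$ on $\Rd$, whose weights have $n$ constant pieces, can follow the flow of a wide NODE $\dot x=\sum_{i=1}^mA_i\Sigma(W_ix+b_i)$. The error is measured uniformly in time and over a ball of initial conditions. Periodic switching is known to give the error $O(m/n)$. We show that the factor $m$ can be improved for every Lipschitz activation function. For the ReLU, the sigmoid, and all activations whose derivative has bounded variation, it can be removed if $d\le2$, replaced by $\log^{3/2}m$ if $d=3$, and replaced by $m^{1/2-3/(2d)}$ if $d\ge4$, provided $n\ge m^2$. We also obtain rates that are independent of the width, equal to $n^{-1/2-3/(2d)}$ if $d\ge4$. For the usual activations and every $d\ne3$, we prove matching lower bounds, without logarithmic loss, against all narrow NODEs with bounded weights. The upper bounds combine partial colorings from discrepancy theory with a decomposition of the flow as a difference of convex functions.
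\end{abstract}

\section{Introduction}

This paper concerns the flows that can be approximated by the narrow neural ODE
\begin{equation}
\label{eq:narrow}
\dot z=Q_t(z):=A(t)\Sigma(W(t)z+b(t)),\qquad z(0)=x\in\Rd .
\end{equation}
The weights $A(t),W(t)\in\R^{d\times d}$ and $b(t)\in\Rd$ are defined for $t\in[0,T]$, and $\Sigma$ applies an activation function $\sigma:\R\to\R$ to each coordinate. We say that $Q$ has $n$ \emph{pieces} if $[0,T]$ can be divided into at most $n$ intervals on which the weights are constant, so that there are fewer than $n$ switches. The reference flow is that of the wide NODE
\begin{equation}
\label{eq:wide}
\dot y=F(y):=\sum_{i=1}^mA_i\Sigma(W_iy+b_i),\qquad y(0)=x,
\end{equation}
whose $m$ summands we call \emph{blocks}. Writing $z_t(x)$ and $y_t(x)$ for the two solutions, we measure the error by
\begin{equation}
\label{eq:error}
E(F,Q)=\sup_{0\le t\le T}\ \sup_{|x|\le r}|z_t(x)-y_t(x)|.
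\end{equation}

Universal approximation by NODEs of limited width was established in \cite{li,ruiz,tabuada}, and switches were counted for interpolation and transport problems in \cite{ruiz,alvarez}. Our starting point is the result of Elamvazhuthi \cite{source}. For Lipschitz $\sigma$, it shows that cycling $N$ times through the blocks gives an error $O(1/N)$. This takes $n=mN$ pieces, so the estimate reads $E=O(m/n)$, and it gives no convergence unless $n$ is much larger than the width. First order convergence of the splitting of Lipschitz fields is also proved in \cite{celledoni}. Rounding of relaxed controls \cite{sager}, recently applied to neural networks in \cite{soltanalian}, balances the time given to each block separately, and adding these imbalances again produces a factor $m$. Random sampling of neurons avoids this factor, but converges slowly. In \cite{geshkovski} it is used to approximate time-one maps by ReLU flows at the rate $n^{-1/2}$ in $L^2$, along with the transported densities. See \cite{ema} for residual networks.

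Our aim is to find the correct dependence of \eqref{eq:error} on $m$ and $n$, when the dimension and the total size of the weights are fixed. If $\sigma'$ has bounded variation, as for the ReLU and the sigmoid, Theorem \ref{thm:upper} gives the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $d\le2$ & $d=3$ & $d\ge4$\\ \hline
$n\ge m^2$ & $1/n$ & $\log^{3/2}(em)/n$ & $m^{1/2-3/(2d)}/n$\\
any width & $1/n$ & $\log^{3/2}(en)/n$ & $n^{-1/2-3/(2d)}$
\end{tabular}
\end{center}
If $\sigma$ is only Lipschitz, the same table holds with the columns $d=1$, $d=2$, $d\ge3$ and with $1/d$ in place of $3/(2d)$. As in \cite{source}, the narrow NODE only switches between multiples of the given blocks, and the size of its weights does not grow with $n$. Theorem \ref{thm:lower} shows that the first and last columns are optimal up to constants, even if the narrow NODE may use other neurons. This holds for each of the usual activations and, in the Lipschitz case, for $\sigma=\sin$. In the middle column a logarithmic gap remains.

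The exponent $1/2+3/(2d)$ is known from the approximation of zonoids by zonotopes, or equivalently from the compression of a shallow ReLU network \cite{blm,matousek,siegel}. Those results do not give the table. Compressing $F$ to $k$ blocks and then switching periodically yields $k^{-1/2-3/(2d)}+k/n$, which is at best of order $n^{-1/3-2/(3d+3)}$.

The idea of the proof is as follows. We begin with a very fine periodic schedule and repeatedly delete a fixed fraction of its pieces, adjusting the durations of the others. The adjustments come from a partial coloring and a chaining argument, a scheme that we take from Matou\v{s}ek \cite{matousek} and Siegel \cite{siegel}. Two difficulties arise for flows. First, every partial sum in time must be balanced, as in the prefix discrepancy problem \cite{bansal}. For this we use the small ball estimate for Brownian motion, which is the source of the critical dimension. Second, the flow bends the hyperplanes of the neurons, so the packing bounds for half-spaces used in \cite{matousek,siegel} no longer apply. Instead, we extend the composition rule for differences of convex functions \cite{hartman,vesely} to the flow, and then partition the initial conditions as in Dudley's approximation of convex bodies \cite{dudley}. For the lower bound we test the error on the parts of parameter space that a short stretch of the narrow NODE leaves empty. This is in the spirit of Roth's method \cite{roth}, with test functions similar to ridgelets \cite{candes}.

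\section{Analysis}

The first assumption below is that of \cite{source} and is always in force. The second is optional and gives better rates.

\begin{assumption}
\label{as:lip}
The function $\sigma$ is Lipschitz on $\R$, with constant $K$.
\end{assumption}

\begin{assumption}
\label{as:dc}
There are convex Lipschitz functions $\sigma_\pm$ with $\sigma=\sigma_+-\sigma_-$. Equivalently, the distributional derivative $\sigma''$ is a finite measure.
\end{assumption}

Both hold for the ReLU, leaky ReLU, sigmoid, $\tanh$, softplus and GELU. We put $s=3/2$ under Assumption \ref{as:dc} and $s=1$ otherwise, and define
\[
\kappa(k)=\begin{cases}1,& d<2s,\\ \log^{3/2}(ek),& d=2s,\\ k^{1/2-s/d},& d>2s.\end{cases}
\]

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_r$ for the closed ball of radius $r$ about the origin. The \emph{size} of a block $A\Sigma(Wx+b)$ is $\|A\|(\|W\|+|\Sigma(b)|)$. Fix $L,r,T>0$, and let $\cW_m$ be the set of fields \eqref{eq:wide} whose block sizes add up to at most $L$. The constants in \cite{source} involve $m$ times the largest block size, which is at least this sum. Positive constants $C,c$ may change from line to line. They depend on $d,\sigma,L,r,T$, and never on $m$, $n$ or the particular field $F$.

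Fix $F\in\cW_m$. By Gr\"onwall's lemma, each $y_t$ is $C$-Lipschitz on $\Rd$. Moreover, for any block $f$ of size at most $L$, the maps $y_t(x)$, $\dot y_t(x)$ and $f(y_t(x))$ are bounded by $C$ and $C$-Lipschitz in $(t,x)\in[0,T]\times B_r$. We use these facts without comment. Our first lemma gives the additional regularity that comes from Assumption \ref{as:dc}.

\begin{lemma}
\label{lem:dc}
Suppose Assumption \ref{as:dc} holds. Let $f$ be a block of size at most $L$, and let $v(t,x)$ be a component of $f(y_t(x))$. Then
\begin{enumerate}
\item[(i)] for $t\in[0,T]$, $v(t,\cdot)$ is a difference of two convex $C$-Lipschitz functions on $\Rd$;
\item[(ii)] for $x\in B_r$, $v(\cdot,x)$ is a difference of two convex $C$-Lipschitz functions on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a map $Y$ on a convex set and points $a,a'$ of that set, write
\[
JY=\tfrac12\big(Y(a)+Y(a')\big)-Y\big(\tfrac12(a+a')\big).
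\]
In each case it suffices to find a $C$-Lipschitz function $\psi$ with $|Jv|\le J\psi$ for all $a,a'$. Indeed, $\frac12(\psi\pm v)$ are then continuous and midpoint convex, hence convex.

For $f=A\Sigma(W\cdot+b)$ let $\phi_f(x)=\|A\|\sum_{l=1}^d(\sigma_++\sigma_-)((Wx+b)_l)$, so that $|Jf|\le J\phi_f$. Let $\phi_F$ be the sum of these functions over the blocks of $F$, so that $|JF|\le J\phi_F$. The Lipschitz constants of $f,\phi_f,F,\phi_F$ have sum at most some $M\le C$. For a map $Y$ into $\Rd$, put $p=\frac12(Y(a)+Y(a'))$ and $q=Y(\frac12(a+a'))$. Apply $|Jf|\le J\phi_f$ at the points $Y(a),Y(a')$, and replace their midpoint $p$ by $q$ on both sides. Since $|p-q|=|JY|$, we get
\begin{equation}
\label{eq:comp}
|J(f\circ Y)|\le J(\phi_f\circ Y)+M|JY|,
\end{equation}
and likewise with $F$ in place of $f$.

Take $J$ in the variable $x$. From $y_t(x)=x+\int_0^tF(y_u(x))\,du$ and \eqref{eq:comp},
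\[
|Jy_t|\le I(t):=\int_0^t\big(J(\phi_F\circ y_u)+M|Jy_u|\big)\,du .
\]
Hence $I'\le J(\phi_F\circ y_t)+MI$, and integration gives
\[
|Jy_t|\le J\psi_t,\qquad \psi_t=\int_0^te^{M(t-u)}\,\phi_F\circ y_u\,du .
\]
By \eqref{eq:comp}, the $C$-Lipschitz function $\psi=\phi_f\circ y_t+M\psi_t$ proves (i).

For (ii), take $J$ in the variable $t$. The curve $Y(t)=y_t(x)$ has a $C$-Lipschitz derivative, so $|JY|\le J(Ct^2)$. By \eqref{eq:comp}, we can take $\psi=\phi_f\circ Y+MCt^2$.
\end{proof}

Call a function on $B_r$ \emph{admissible} if it is bounded by $C_0$, is $C_0$-Lipschitz and, when $s=3/2$, is the restriction of a difference of two convex $C_0$-Lipschitz functions on $\Rd$. We fix $C_0\ge1$ so that the components of all the maps $f\circ y_t$ above are admissible. The next lemma decomposes a vector of admissible functions into scales.

\begin{lemma}
\label{lem:cells}
Let $v=(v_1,\dots,v_N)$ have admissible components. There are sets $D_j$, $j\ge0$, each of at most $C2^{jd}$ unit vectors in $\R^N$, such that for every $x\in B_r$,
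\[
v(x)=\sum_{j\ge0}u_j(x),\qquad u_j(x)\in C\sqrt N\,2^{-js}\operatorname{conv}(D_j\cup-D_j).
\]
\end{lemma}

\begin{proof}
We first construct nested partitions of $B_r$, the $j$-th having at most $C2^{jd}$ cells, such that on each cell $v$ stays within distance $C\sqrt N2^{-js}$ of a linear subspace of dimension at most $d+1$. If $s=1$, the dyadic cubes of side $2^{-j}$ have this property.

If $s=3/2$, write $v_k=p_k-q_k$ with $p_k,q_k$ convex and $C_0$-Lipschitz. Choose subgradients $\nabla p_k,\nabla q_k$ at every point, and set
\[
\xi(x)=\frac1N\sum_{k=1}^N\big(\nabla p_k(x)+\nabla q_k(x)\big).
\]
The map $x\mapsto x+\xi(x)$ is bounded by $C$ on $B_r$. As cells we take the nonempty preimages of the dyadic cubes of side $2^{-j}$ under this map. For $x,\bar x$ in the same cell,
\[
|x-\bar x|^2+2(x-\bar x)\cdot(\xi(x)-\xi(\bar x))\le|x+\xi(x)-\bar x-\xi(\bar x)|^2\le d\,4^{-j},
\]
and both terms on the left are nonnegative by convexity. Consider the remainders
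\[
\rho_k=v_k(x)-v_k(\bar x)-(\nabla p_k(\bar x)-\nabla q_k(\bar x))\cdot(x-\bar x).
\]
A convex function $p$ satisfies
\[
0\le p(x)-p(\bar x)-\nabla p(\bar x)\cdot(x-\bar x)\le(x-\bar x)\cdot(\nabla p(x)-\nabla p(\bar x)).
\]
Therefore $\sum_k|\rho_k|\le N(x-\bar x)\cdot(\xi(x)-\xi(\bar x))\le CN4^{-j}$. Also $|\rho_k|\le C|x-\bar x|\le C2^{-j}$, so $\sum_k\rho_k^2\le CN8^{-j}$. Fixing $\bar x$ in each cell gives the required subspace.

Let $\pi_j(x)$ be the orthogonal projection of $v(x)$ onto the subspace belonging to its cell of level $j$, and let $\pi_{-1}=0$. Then $u_j=\pi_j-\pi_{j-1}$ has norm at most $C\sqrt N2^{-js}$, and $\sum_ju_j=v$. On a cell of level $j$, the vectors $u_j(x)$ lie in a fixed subspace of dimension at most $2d+2$. We let $D_j$ be the union of orthonormal bases of these subspaces.
\end{proof}

We need two known results on the standard Gaussian measure $\gamma$ on $\R^N$. The first is the Gaussian correlation inequality \cite{royen}. The second is a special case of the partial coloring theorem of Reis and Rothvoss \cite[Theorem 6]{reis}.

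\begin{proposition}
\label{prop:known}
Let $\cK,\cK'\subset\R^N$ be closed, convex and symmetric about the origin.
\begin{enumerate}
\item[(i)] $\gamma(\cK\cap\cK')\ge\gamma(\cK)\gamma(\cK')$.
\item[(ii)] Suppose $\gamma(\cK)\ge e^{-\alpha N}$, and let $H$ be a linear subspace of dimension at least $N/2$. Then there is $\chi\in[-1,1]^N\cap H\cap C_\alpha\cK$ with at least $N/4$ coordinates in $\{-1,1\}$, where $C_\alpha$ depends only on $\alpha$.
\end{enumerate}
\end{proposition}

For $g\in\R^N$ and scalars or vectors $v_1,\dots,v_N$, denote the largest partial sum by
\[
P(g,v)=\max_{l\le N}\Big|\sum_{k\le l}g_kv_k\Big| .
\]
This is a seminorm in each argument. If $u$ is a unit vector and $g$ has law $\gamma$, the partial sums of $g_ku_k$ have the joint law of a standard Brownian motion at the times $u_1^2+\dots+u_l^2\le1$. The classical tail and small ball estimates for Brownian motion on $[0,1]$ thus give, for all $\lambda>0$,
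\begin{equation}
\label{eq:bm}
\gamma\{P(g,u)>\lambda\}\le2e^{-\lambda^2/2},\qquad
\gamma\{P(g,u)\le\lambda\}\ge\exp\big(-C\lambda^{-2}e^{-\lambda^2/4}\big).
\end{equation}
The second inequality is the small ball estimate for $\lambda\le2$, and follows from the first for $\lambda>2$.

\begin{lemma}
\label{lem:gauss}
Let $v=(v_1,\dots,v_N)$ have admissible components. There is a closed symmetric convex set $\cK\subset\R^N$ with $\gamma(\cK)\ge e^{-CN}$ such that $P(g,v(x))\le C\kappa(N)$ for all $g\in\cK$ and $x\in B_r$.
\end{lemma}

\begin{proof}
Let $j_0=\lfloor d^{-1}\log_2N\rfloor$. For $0\le j\le j_0$, let $p_j$ equal $(1+j)^{-2}$, $(1+j_0)^{-1}$ or $(1+j_0-j)^{-2}$, according as $d<2s$, $d=2s$ or $d>2s$. In each case $\sum_jp_j\le2$. Put $\lambda_j^2=2^{jd}/(Np_j)$ for $j\le j_0$ and $\lambda_j^2=2^{j-j_0}$ for $j>j_0$. With $D_j$ from Lemma \ref{lem:cells}, define
\[
\cK=\{g:\ P(g,u)\le\lambda_j\text{ for all }j\ge0\text{ and }u\in D_j\}.
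\]
Proposition \ref{prop:known}(i) extends to countable intersections, so \eqref{eq:bm} gives
\[
-\log\gamma(\cK)\le CN\sum_{j\le j_0}p_j+CN\sum_{i\ge1}2^{id}e^{-2^i/4}\le CN .
\]
For $g\in\cK$, Lemma \ref{lem:cells} and $s>1/2$ give
\[
P(g,v(x))\le C\sqrt N\sum_{j\ge0}2^{-js}\lambda_j
\le C\sum_{j\le j_0}2^{j(d/2-s)}p_j^{-1/2}+CN^{1/2-s/d}.
\]
By the choice of $p_j$, this is at most $C\kappa(N)$.
\end{proof}

We now describe the switching schedules. Blocks of size zero vanish and can be discarded, and there is nothing to approximate if none remains. We may thus write $F=\sum_i\alpha_if_i$, where $\alpha_i>0$, $\sum_i\alpha_i=1$, and each $f_i$ is a positive multiple of a block of $F$ and has size at most $L$. A \emph{schedule} of length $N$ consists of labels $i_1,\dots,i_N$, durations $\tau_k>0$ with sum $T$, and nominal times $0\le t_1<\dots<t_N\le T$. Its narrow field is
\[
Q_t=f_{i_k}\quad\text{for }T_{k-1}\le t<T_k,\qquad T_k=\tau_1+\dots+\tau_k .
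\]
The nominal times will stay fixed when durations are changed. They enter through the \emph{defect}
\[
\Delta=\sup_{t\in[0,T],\,x\in B_r}\Big|\sum_{k:\,t_k\le t}\tau_k\big(1,\,f_{i_k}(y_{t_k}(x))\big)-\big(t,\,y_t(x)-x\big)\Big|,
\]
where the vectors lie in $\R^{1+d}$.

\begin{lemma}
\label{lem:defect}
Every schedule satisfies $E(F,Q)\le C\Delta$, and there are schedules with arbitrarily small defect.
\end{lemma}

\begin{proof}
The first coordinate in the definition of $\Delta$, at $t=t_k$ and as $t\uparrow t_k$, gives $|T_k-t_k|\le\Delta$ and $|T_{k-1}-t_k|\le\Delta$. The latter is trivial if $t_k=0$. So every point of $[T_{k-1},T_k]$ is within $\Delta$ of $t_k$. For $t\in[T_{l-1},T_l]$ and $x\in B_r$, it follows that
\[
\int_0^tQ_u(y_u(x))\,du=\sum_{k\le l}\tau_kf_{i_k}(y_{t_k}(x))+O(\Delta)=y_t(x)-x+O(\Delta).
\]
Hence $|z_t(x)-y_t(x)|\le C\Delta+KL\int_0^t|z_u(x)-y_u(x)|\,du$, and Gr\"onwall's lemma proves the first claim.

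For the second, divide $[0,T]$ into $p$ equal periods, run each $f_i$ for the time $\alpha_iT/p$ in every period, and take $t_k=T_k$. Freezing $y$ on each period shows that a complete period contributes $O(p^{-2})$ to the defect. An incomplete one contributes $O(p^{-1})$, so $\Delta\le C/p$.
\end{proof}

The main step shortens a schedule at a small cost in the defect. Define
\begin{equation}
\label{eq:R}
R(N)=\min\left\{\frac{\kappa(N)}N,\ \ \frac{\kappa(m)}N+\Big(\frac mN\Big)^s\sqrt{\frac{\log(eN)}N}\right\}.
\end{equation}

\begin{lemma}
\label{lem:thin}
Given a schedule of length $N\ge4$ and defect $\Delta$, there is a schedule of length at most $15N/16$ and defect at most $\Delta+CR(N)$.
\end{lemma}

\begin{proof}
The set $S=\{k:\tau_k\le2T/N\}$ has at least $N/2$ elements. For $k\in S$ let
\[
\theta_k=\frac{N\tau_k}{2T}\le1,\qquad v_k(x)=\theta_k\big(1,\,f_{i_k}(y_{t_k}(x))\big).
\]
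The components of each $v_k$ are admissible. Let $X\subset B_r$ be a $1/N$-net of $B_r$ with at most $CN^d$ points. We will find a closed symmetric convex set $\cK\subset\R^S$ with $\gamma(\cK)\ge e^{-CN}$, and a subspace $H\subset\{g:\sum_kg_k\theta_k=0\}$ of dimension at least $\#S/2$, such that
\begin{equation}
\label{eq:claim}
P(g,v(x))\le CNR(N)\qquad\text{for all }g\in\cK\cap H,\ x\in X .
\end{equation}

Suppose this is done, and take $\chi$ from Proposition \ref{prop:known}(ii). Since $|\chi_k|\le1$, moving $x$ by $1/N$ changes $P(\chi,v(x))$ by at most $C$. As $NR(N)\ge1$, we get $P(\chi,v(x))\le CNR(N)$ on all of $B_r$. After replacing $\chi$ by $-\chi$ if necessary, at least $N/16$ of its coordinates equal $-1$. Replace $\tau_k$ by $(1+\chi_k)\tau_k$ for $k\in S$, and delete the entries of duration zero. The total duration is still $T$, because $\chi\in H$. The defect grows by at most $(2T/N)\sup_xP(\chi,v(x))\le CR(N)$, as required.

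It remains to prove \eqref{eq:claim}, which we do for each of the two terms in \eqref{eq:R}. For the first, take $H=\{g:\sum_kg_k\theta_k=0\}$, apply Lemma \ref{lem:gauss} to each of the $d+1$ components, and intersect the resulting sets using Proposition \ref{prop:known}(i). This also covers the second term when $N<32m$, since then $\kappa(N)\le C\kappa(m)$.

Now let $N\ge32m$ and $q=\lfloor N/(32m)\rfloor\ge N/(64m)$. Partition $[0,T]$ into $q$ intervals of length $h=T/q\le Cm/N$. Cut the ordered set $S$ whenever $t_k$ enters a new interval, and also after every $64m$ indices. This gives at most $2q$ \emph{groups}, each with at most $64m$ indices. Within a group, divide the indices that carry the same label into successive \emph{runs} of 16 indices, with at most one shorter run for each label. The number of runs is at most $\#S/16+2qm\le3\#S/16$. Define $H$ by the conditions
\[
\sum_{k\in\mathcal R}g_k\theta_k=\sum_{k\in\mathcal R}g_k\theta_kt_k=0\qquad\text{for every run }\mathcal R .
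\]
Then $\dim H\ge\#S/2$.

Fix $x\in B_r$ and a run $\mathcal R$ with label $i$. Let $\ell$ be the affine function that agrees with $t\mapsto f_i(y_t(x))$ at the first and last nominal times of the run, taken constant if the run has one index. For $k\in\mathcal R$ put $\rho_k(x)=\theta_k\big(f_i(y_{t_k}(x))-\ell(t_k)\big)$. Then
\begin{equation}
\label{eq:run}
\sum_{k\in\mathcal R}g_kv_k(x)=\Big(0,\ \sum_{k\in\mathcal R}g_k\rho_k(x)\Big)\qquad\text{for }g\in H .
\end{equation}
We claim that
\begin{equation}
\label{eq:resid}
\sum_{k\in S}|\rho_k(x)|^2\le CN(m/N)^{2s}.
\end{equation}
For $s=1$ this follows from $|\rho_k|\le Ch$. For $s=3/2$ we have $|\rho_k|\le hV_{\mathcal R}$, where $V_{\mathcal R}$ is the variation of $\frac d{dt}f_i(y_t(x))$ on the open time interval spanned by $\mathcal R$. Runs with the same label span disjoint intervals, so their variations add up to at most $C$ by Lemma \ref{lem:dc}(ii). Thus $\sum_k|\rho_k|^2\le16h^2\sum_{\mathcal R}V_{\mathcal R}^2\le Ch^2m$, which is \eqref{eq:resid}.

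By \eqref{eq:bm}, \eqref{eq:resid} and a union bound over $X$ and the $d$ components, the set
\[
\cK_0=\big\{g:\ P(g,\rho(x))\le C(m/N)^s\sqrt{N\log(eN)}\text{ for all }x\in X\big\}
\]
has measure at least $1/2$ when $C$ is large enough. For each group and each of the $d+1$ components of $v$, require in addition that the coordinates of $g$ in that group lie in the set given by Lemma \ref{lem:gauss}. This defines $\cK\subset\cK_0$, and $\gamma(\cK)\ge e^{-CN}$ by Proposition \ref{prop:known}(i). A partial sum of the $g_kv_k(x)$ consists of complete groups followed by an initial segment of one group. For $g\in\cK\cap H$ and $x\in X$, the complete groups contribute at most $P(g,\rho(x))$, by \eqref{eq:run}. The segment contributes at most $C\kappa(64m)\le C\kappa(m)$. This proves \eqref{eq:claim} for the second term.
\end{proof}

Iterating this lemma gives the approximation theorem.

\begin{theorem}
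\label{thm:upper}
Let $m,n\ge1$ and $F\in\cW_m$. There is a narrow field $Q$ with $n$ pieces, each a positive multiple of a block of $F$ and of size at most $L$, such that
\[
E(F,Q)\le C\min\left\{\frac{\kappa(n)}n,\ \ \frac{\kappa(m)}n+\Big(\frac mn\Big)^s\sqrt{\frac{\log(en)}n}\right\}.
\]
In particular, $E(F,Q)\le C\kappa(\min\{m,n\})/n$ if $n\le m$ or $n\ge m^2$, and $E(F,Q)\le C\sqrt m/n$ for all $m$ and $n$.
\end{theorem}

\begin{proof}
For $n\le2$ take $Q_t=f_1$, whose error is at most $C$. For $n\ge3$, start from a schedule with defect at most $R(n)$ and apply Lemma \ref{lem:thin} until the length is at most $n$. List the lengths to which the lemma was applied in increasing order as $N_0,N_1,\dots$, so that $N_j\ge(16/15)^jn$. Inspection of \eqref{eq:R} shows that $R(N)\le C\sqrt{n/N}\,R(n)$ for $N\ge n$. The final defect is therefore at most
\[
R(n)+C\sum_jR(N_j)\le CR(n),
\]
and Lemma \ref{lem:defect} gives the estimate.

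The first consequence is immediate if $n\le m$ or $d<2s$. If $n\ge m^2$ and $d\ge2s$, then
\[
(m/n)^s\sqrt{\log(en)/n}\le\sqrt{\log(em^2)}\,/n\le C\kappa(m)/n .
\]
For the last consequence, use the second term of the minimum if $m\le n/\log(en)$. Otherwise use $\kappa(n)\le C\sqrt{n/\log(en)}\le C\sqrt m$.
\end{proof}

The bound $C\kappa(n)/n$ also holds when the weights in \eqref{eq:wide} are piecewise constant in time, with any number of pieces and with total size at most $L$ at each time. In Lemma \ref{lem:dc}(i) one lets $\phi_F$ depend on the time $u$, and in Lemma \ref{lem:defect} one uses a periodic schedule on each interval of constancy. Lemma \ref{lem:dc}(ii) is not needed for this bound.

We turn to lower bounds, for which the activation has to be nonlinear.

\begin{assumption}
\label{as:lower}
One of the following holds.
\begin{enumerate}
\item[(A)] $\sigma$ satisfies Assumption \ref{as:dc}, is not affine, and $\sigma''$ has no singular continuous part. Here $s=3/2$.
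\item[(B)] $\sigma=\sin$. Here $s=1$.
\end{enumerate}
\end{assumption}

Case (A) includes all the activations listed after Assumption \ref{as:dc}. Write $\Omega=B_{r/2}$, let $\|\cdot\|_2$ be the norm of $L^2(\Omega)$, and let $e_1,\dots,e_d$ be the standard basis. The next lemma provides a shallow network whose distance from all smaller networks with bounded weights is comparable to its own norm. This comparability will let us absorb the nonlinear effects of the flow.

\begin{lemma}
\label{lem:static}
Suppose Assumption \ref{as:lower} holds, and let $\Lambda'>0$. There are $C,c>0$, depending also on $\Lambda'$, with the following property. For every integer $M\ge1$ there is $G:\Rd\to\R$ such that $Ge_1\in\cW_{m'}$ for some $m'\le CM$, $\sup|G|\le r/(2T)$, and
\[
\|G\|_2\le CM^{-1/2-s/d},\qquad\|G-g\|_2\ge cM^{-1/2-s/d}
\]
for every $g(x)=\sum_{j=1}^Ma_j\sigma(w_j\cdot x+b_j)$ with $\sum_j|a_j||w_j|\le\Lambda'$.
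\end{lemma}

\begin{proof}
Let $\ell\ge1$ be an integer and $N=\ell^d$. We will construct a set $Z\subset\Z^d$ of $N$ points, a number $\lambda$ between $\ell$ and $C\ell$, linear functionals $g\mapsto\hat g(\zeta)$ for $\zeta\in Z$, and a function $G$, with the following properties. All constants, including $k_\delta\ge1$ and $\beta>0$, are independent of $\ell$.
\begin{enumerate}
\item[(a)] $\sum_{\zeta\in Z}|\hat g(\zeta)|^2\le C\lambda^{2s}\|g\|_2^2$ for all $g\in L^2(\Omega)$.
\item[(b)] For each $\delta>0$ and each neuron $\nu(x)=\sigma(w\cdot x+b)$, there is a set $Z_\nu$ of at most $k_\delta$ points with $\sum_{\zeta\in Z\setminus Z_\nu}|\hat\nu(\zeta)|\le\delta|w|$.
\item[(c)] $Ge_1\in\cW_{3N}$, $\sup|G|\le r/(2T)$, $\|G\|_2\le CN^{-1/2}\lambda^{-s}$, and $|\hat G(\zeta)|\ge\beta/(4N)$ for all $\zeta\in Z$.
\end{enumerate}
These imply the lemma. Indeed, take $\delta=\beta/(16\Lambda')$ and the least $\ell$ with $N\ge2k_\delta M$. At least $N/2$ points of $Z$ lie outside the sets $Z_\nu$ of the $M$ neurons of $g$. The sum of $|\hat G-\hat g|$ over these points is at least $\beta/8-\beta/16$. By the Cauchy--Schwarz inequality and (a), it is at most $C\sqrt N\lambda^s\|G-g\|_2$. Since $\sqrt N\lambda^s$ is comparable to $M^{1/2+s/d}$, the estimates follow.

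In both constructions below we use that $a\sigma(w\cdot x+b)e_1$ is a block of size at most $C|a|(1+|w|+|b|)$.

\emph{Case (A).} The function $\sigma_2(u)=\sigma(u+1)-2\sigma(u)+\sigma(u-1)$ is the convolution of $\sigma''$ with $(1-|u|)_+$, so it is bounded and integrable. It is nonzero, because $\sigma''\ne0$ and the Fourier transform of $(1-|u|)_+$ has only isolated zeros. Hence $\sigma_2$ is not a polynomial, and there is $\Theta\in C_c^\infty(\R)$ such that $\psi=\Theta^{(d+4)}$ satisfies $\int\sigma_2\psi=1$. Write $x=(x',x_d)$, and fix a smooth function $\eta(x')$ of integral one supported in $|x'|\le r/4$. If $d=1$, the variable $x'$ is absent and $\eta=1$. For $\xi\in\Rd$ and $0\le j\le3$ let
\[
U_j(\xi)=\int\eta(x')\,\Theta^{(d+4-j)}(\xi'\cdot x'+\xi_d)\,dx' .
\]
This is bounded, and vanishes unless $|\xi_d|\le C(1+|\xi'|)$. When $|\xi'|\ge1$, we can integrate by parts $d+1$ times in the direction $\xi'$. Thus $|U_j(\xi)|\le C(1+|\xi|)^{-d-1}$, and
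\begin{equation}
\label{eq:tail}
\sum_{\zeta\in\Z^d,\ |\zeta-\xi|\ge\varrho}|U_j(\xi-\zeta)|\le\frac C{1+\varrho}\qquad\text{for all }\xi\in\Rd,\ \varrho\ge0 .
\end{equation}
In particular $V(\xi)=\int\sigma_2(u)U_0(\xi+ue_d)\,du$ is absolutely summable over $\Z^d$, and $V(0)=1$. Fix an integer $D\ge1$ with $\sum_{\xi\in D\Z^d\setminus\{0\}}|V(\xi)|\le1/2$. Let $Z=\{D,2D,\dots,\ell D\}^d$, $\lambda=C_1D\ell$, and
\[
u_\xi(x)=\lambda x_d-\xi'\cdot x'-\xi_d,\qquad\varphi_\zeta(x)=\eta(x')\psi(u_\zeta(x)),\qquad\hat g(\zeta)=\lambda^2\int g\varphi_\zeta .
\]
Here $C_1\ge1$ is a constant so large that every $\varphi_\zeta$, $\zeta\in Z$, is supported in $\Omega$. For continuous $\phi:\R\to\R$, the substitution $u=u_\xi(x)$ in the variable $x_d$ gives
\begin{equation}
\label{eq:ridge}
\int\phi(u_\xi(x))\varphi_\zeta(x)\,dx=\frac1\lambda\int\phi(u)\,U_0(\xi-\zeta+ue_d)\,du .
\end{equation}

The same calculation with $\phi=\psi$, and with $\eta^2$ in place of $\eta$, gives $|\int\varphi_\xi\varphi_\zeta|\le C\lambda^{-1}(1+|\xi-\zeta|)^{-d-1}$. By Schur's test the Gram matrix of the $\varphi_\zeta$ has norm at most $C/\lambda$, which proves (a).

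For (b), note that $\hat\nu=0$ if $w_d=0$, since $\int\psi=0$. Otherwise $w\cdot x+b=\omega u_\xi(x)$ with $\omega=w_d/\lambda$ and some $\xi\in\Rd$. Two integrations by parts in \eqref{eq:ridge} give
\[
\hat\nu(\zeta)=|w_d|\int U_2\big(\xi-\zeta+ue_d/\omega\big)\,\sigma''(du).
\]
By \eqref{eq:tail} with $\varrho=0$, changing $\sigma''$ by $c\delta$ in total variation changes this sequence by at most $\delta|w|/2$ in $\ell^1$. By (A), we may therefore replace $\sigma''$ by finitely many atoms plus a density $p\in C_c^\infty(\R)$, chosen in terms of $\delta$ and independently of the neuron and of $\ell$. It suffices to prove (b), with an arbitrarily small tolerance, for each of these parts. For an atom this is \eqref{eq:tail} with $\varrho$ large. For the density, fix $\omega_0>0$. If $|\omega|<\omega_0$, the integral equals
\[
-\omega\int U_3\big(\xi-\zeta+ue_d/\omega\big)p'(u)\,du .
\]
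Its $\ell^1$ norm in $\zeta$ is at most $C\omega_0\|p'\|_{L^1}$, which is below the tolerance if $\omega_0$ is small. If $|\omega|\ge\omega_0$, the points $\xi+ue_d/\omega$ with $u\in\operatorname{supp}p$ form a set whose diameter is bounded in terms of $p$ and $\omega_0$. We remove the lattice points within a large distance $\varrho$ of this set and use \eqref{eq:tail} again. This proves (b).

For (c), take signs $\epsilon_\xi=\pm1$ and let
\[
G=\frac\beta{N\lambda}\sum_{\xi\in Z}\epsilon_\xi\,\sigma_2\circ u_\xi .
\]
This is a combination of $3N$ neurons with $|w|+|b|\le C\lambda$, so its total size and its supremum are at most $C\beta$. We fix $\beta$ small enough for the first two requirements of (c). The average of $\|G\|_2^2$ over all signs is $\beta^2N^{-2}\lambda^{-2}\sum_\xi\|\sigma_2\circ u_\xi\|_2^2\le CN^{-1}\lambda^{-3}$, so some choice of signs meets the third. Finally, \eqref{eq:ridge} gives $\hat G(\zeta)=\frac\beta N\sum_{\xi\in Z}\epsilon_\xi V(\xi-\zeta)$, which has modulus at least $\beta/(2N)$.

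\emph{Case (B).} Let $\eta$ now be a smooth function on $\Rd$ of integral one, with compact support in $\Omega\cap(-\pi,\pi)^d$. The function $U(\xi)=\int\eta(x)e^{\mathrm i\xi\cdot x}dx$ satisfies \eqref{eq:tail}. Fix an integer $D$ with $\sum_{\xi\in D\Z^d\setminus\{0\}}|U(\xi)|\le1/8$. Let $Z=\{(\ell+1)D,(\ell+2)D,\dots,2\ell D\}^d$, $\lambda=\ell D$, and
\[
\hat g(\zeta)=-\int g\,\partial_1\big(\eta e^{-\mathrm i\zeta\cdot x}\big)\,dx,\qquad
G(x)=\frac\beta{N\lambda}\sum_{\xi\in Z}\epsilon_\xi\sin(\xi\cdot x).
\]
Bessel's inequality for $g\eta$ and $g\partial_1\eta$ gives (a). For a neuron,
\[
\hat\nu(\zeta)=\tfrac12w_1\big(e^{\mathrm ib}U(w-\zeta)+e^{-\mathrm ib}U(-w-\zeta)\big),
\]
so \eqref{eq:tail} gives (b). As $\lambda<\xi_1\le2\lambda$ on $Z$, the same formula gives $|\hat G(\zeta)|\ge\frac\beta N(\frac12-\frac28)$. The other parts of (c) follow by choosing $\beta$ and the signs as before.
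\end{proof}

Applying this lemma on a short time interval gives the lower bound. The pieces of $Q$ need not be related to the blocks of $F$.

\begin{theorem}
\label{thm:lower}
Suppose Assumption \ref{as:lower} holds, and let $\Lambda>0$. There are $c>0$ and $m_0$, depending only on $d,\sigma,L,r,T,\Lambda$, such that for all $m\ge m_0$ and $n\ge1$ some $F\in\cW_m$ satisfies
\[
E(F,Q)\ge\frac cn\,\min\{m,n\}^{\max\{0,\,1/2-s/d\}}
\]
for every narrow field $Q$ with $n$ pieces and $\int_0^T\|A(t)\|\|W(t)\|\,dt\le\Lambda$.
\end{theorem}

\begin{proof}
Constants may now depend on $\Lambda$. Let $1\le k\le n$ be an integer. Take $G$ from Lemma \ref{lem:static} with $M=2dk$ and $\Lambda'=3d\Lambda/T$, and put $F=Ge_1$. This field has at most $m_0k$ blocks, for a constant $m_0$.

Let $Q$ be as in the statement, and write $E=E(F,Q)$. Divide $[0,T]$ into $q=\lceil q_0n/k\rceil$ intervals of length $h=T/q$, where the constant $q_0\ge3$ is chosen below. At most a third of them have more than $3n/q$ switches in their interior, and at most a third carry more than $3\Lambda/q$ of the integral of $\|A\|\|W\|$. Let $I=[t_0,t_0+h]$ be an interval of neither kind. Then $Q$ has at most $k+1\le2k$ pieces on $I$. The first component $g$ of $\bar Q=h^{-1}\int_IQ_t\,dt$ is thus a combination of at most $M$ neurons with $\sum_j|a_j||w_j|\le\Lambda'$.

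Let $\xi\in\Omega$. Since $T\sup|F|\le r/2$, we have $\xi=y_{t_0}(x)$ for some $x\in B_r$. For $t\in I$, Gr\"onwall's lemma gives $|y_t(x)-\xi|\le Ch|G(\xi)|$, and so $|z_t(x)-\xi|\le E+Ch|G(\xi)|$. Integrating the two equations over $I$, we find
\begin{align*}
|y_{t_0+h}(x)-y_{t_0}(x)-hF(\xi)|&\le Ch^2|G(\xi)|,\\
|z_{t_0+h}(x)-z_{t_0}(x)-h\bar Q(\xi)|&\le Ch\big(E+h|G(\xi)|\big).
\end{align*}
The increments of $y$ and $z$ differ by at most $2E$. Hence $h|G-g|\le CE+Ch^2|G|$ on $\Omega$. Taking $L^2$ norms and using both estimates of Lemma \ref{lem:static}, we obtain
\[
h(c-Ch)M^{-1/2-s/d}\le CE,
\]
with constants independent of $q_0$. Since $h\le T/q_0$, we can fix $q_0$ so that $Ch\le c/2$. Since also $h\ge Tk/(2q_0n)$, it follows that
\[
E\ge c\,k^{1/2-s/d}/n .
\]
Take $k=1$ if $d\le2s$, and $k=\min\{n,\lfloor m/m_0\rfloor\}$ if $d>2s$. In both cases $F\in\cW_m$ after adding zero blocks.
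\end{proof}

The fields of Theorem \ref{thm:upper} satisfy the constraint of Theorem \ref{thm:lower} whenever $\Lambda\ge LT$. For such $\Lambda$, under Assumption \ref{as:lower} and for $m\ge m_0$, the two theorems show that $\sup_{F\in\cW_m}\inf_QE(F,Q)$ has the exact order
\[
\begin{cases}
1/n,& d<2s,\\
m^{1/2-s/d}/n,& d>2s\text{ and }n\ge m^2,\\
n^{-1/2-s/d},& d>2s\text{ and }n\le m.
\end{cases}
\]
For the ReLU or the sigmoid in dimension $d\ge4$, the number of switches needed for accuracy $\varepsilon\to0$ is therefore of order $m^{(d-3)/(2d)}/\varepsilon$ at a given width, and of order $\varepsilon^{-2d/(d+3)}$ uniformly over all widths.

Two cases are not settled. When $d=2s$, the bounds differ by a logarithmic factor. When $d>2s$, they do not match in part of the range $m<n<m^2$; for $s=3/2$ they do match once $n\ge m^{1+3/(2d)}\sqrt{\log(em)}$. The lower bound uses both the constraint on the weights and the error at intermediate times, so it does not exclude faster rates with unbounded weights or for the time-$T$ map alone.

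\begin{thebibliography}{99}

\bibitem{alvarez}
A.~\'Alvarez-L\'opez, A.~Hadj Slimane, and E.~Zuazua.
Interplay between depth and width for interpolation in neural ODEs.
arXiv:2401.09902, 2024.

\bibitem{bansal}
N.~Bansal and A.~Nikolov.
Discrepancy theory: an algorithmic and geometric perspective.
arXiv:2608.00140, 2026.

\bibitem{blm}
J.~Bourgain, J.~Lindenstrauss, and V.~Milman.
Approximation of zonoids by zonotopes.
\emph{Acta Math.}, 162, 1989.

\bibitem{candes}
E.~J. Cand\`es.
Harmonic analysis of neural networks.
\emph{Appl. Comput. Harmon. Anal.}, 6, 1999.

\bibitem{celledoni}
E.~Celledoni, D.~Murari, B.~Owren, C.-B. Sch\"onlieb, and F.~Sherry.
Dynamical systems' based neural networks.
arXiv:2210.02373, 2022.

\bibitem{dudley}
R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{J. Approx. Theory}, 10, 1974.

\bibitem{ema}
W.~E, C.~Ma, and L.~Wu.
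The Barron space and the flow-induced function spaces for neural network models.
\emph{Constr. Approx.}, 55, 2022.

\bibitem{source}
K.~Elamvazhuthi.
Quantitative flow approximation properties of narrow neural ODEs.
arXiv:2503.04068, 2025.

\bibitem{geshkovski}
B.~Geshkovski and D.~Ruiz-Balet.
Constructive conditional normalizing flows.
arXiv:2602.08606, 2026.

\bibitem{hartman}
P.~Hartman.
On functions representable as a difference of convex functions.
\emph{Pacific J. Math.}, 9, 1959.

\bibitem{li}
Q.~Li, T.~Lin, and Z.~Shen.
Deep learning via dynamical systems: an approximation perspective.
\emph{J. Eur. Math. Soc.}, 25, 2023.

\bibitem{matousek}
J.~Matou\v{s}ek.
Improved upper bounds for approximation by zonotopes.
\emph{Acta Math.}, 177, 1996.

\bibitem{reis}
V.~Reis and T.~Rothvoss.
Vector balancing in Lebesgue spaces.
\emph{Random Structures Algorithms}, 62, 2023. Numbering as in arXiv:2007.05634.

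\bibitem{roth}
K.~F. Roth.
On irregularities of distribution.
\emph{Mathematika}, 1, 1954.

\bibitem{royen}
T.~Royen.
A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions.
\emph{Far East J. Theor. Stat.}, 48, 2014.

\bibitem{ruiz}
D.~Ruiz-Balet and E.~Zuazua.
Neural ODE control for classification, approximation, and transport.
\emph{SIAM Rev.}, 65, 2023.

\bibitem{sager}
S.~Sager, H.~G. Bock, and M.~Diehl.
The integer approximation error in mixed-integer optimal control.
\emph{Math. Program.}, 133, 2012.

\bibitem{siegel}
J.~W. Siegel.
Optimal approximation of zonoids and uniform approximation by shallow neural networks.
arXiv:2307.15285, 2023.

\bibitem{soltanalian}
M.~Soltanalian.
When can depth replace precision? A resource theory of quantized neural computation.
arXiv:2607.23390, 2026.

\bibitem{tabuada}
P.~Tabuada and B.~Gharesifard.
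Universal approximation power of deep residual neural networks through the lens of control.
\emph{IEEE Trans. Automat. Control}, 68, 2023.

\bibitem{vesely}
L.~Vesel\'y and L.~Zaj\'{\i}\v{c}ek.
Delta-convex mappings between Banach spaces and applications.
\emph{Dissertationes Math.}, 289, 1989.

\end{thebibliography}

\end{document}
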